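# The Precision Limit of Logistic Regression with Limited Attribute Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic regression is often fitted to data in which each measurement has a cost. If a learner may read only $k$ of the $d$ attributes of each example, some excess risk can remain however many examples it receives. Bullins, Hazan and Koren (2016) bounded this *precision limit* by $O(k^{-1/2})$ for smooth losses and left lower bounds for the logistic loss open. We determine the limit for all $k<d$, up to a factor polynomial in $k$. For weights of norm at most $B$, it is

$$\exp\Big(-2\int_0^k \operatorname{arsinh}\frac{\pi}{B\sqrt{1-t^2/d^2}}\,dt\Big).$$

When the logistic model is correct, the limit is zero for $k\ge d/2+1$. For $k\le d/2$ it is $k^{-4k}e^{O(k)}$, and we again determine it up to a polynomial factor. The upper bounds come from a stochastic gradient method that samples attributes without replacement. The lower bounds hold for all adaptive learners, including those that output nonlinear predictors.

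## 1 Introduction

Logistic regression is a standard method for predicting a binary outcome. Its usual analysis assumes that training examples are fully observed. When attributes are medical tests or survey questions, however, only a few can be collected from each subject.

For the squared loss, two attributes per example suffice to reach any accuracy (Cesa-Bianchi et al., 2011a; Hazan and Koren, 2012). Bullins et al. (2016) showed that the absolute and hinge losses behave differently: an attribute budget creates an error that more data cannot remove. They named the logistic loss as a case for future work. This leaves the following question: *how accurately can logistic regression be learned from $k$ of $d$ attributes per example?*

We answer it with matching lower bounds and an algorithm, *Logistic Regression with Möbius Sampling* (LogitMS). Our contributions are the following.

- **Arbitrary distributions.** We find the logarithm of the precision limit to within $O(\log 2k)$, uniformly in $d$. In particular, the limit is positive even when only one attribute is withheld.
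- **Well-specified distributions.** We show that $k\ge d/2+1$ permits consistent learning and $k\le d/2$ does not. In the second case we find the logarithm of the limit to the same accuracy.
- **A new gradient estimator.** We interpolate each attribute's contribution by a Möbius map, truncate the product of these maps, and estimate the result from a weighted random subset of attributes. When $k$ is proportional to $d$, its bias is exponentially smaller than the error of any degree-$k$ polynomial approximation of the sigmoid.

## 2 Preliminaries

### 2.1 Notations

Let $[d]=\{1,\dots,d\}$, let $\|\cdot\|$ be the Euclidean norm, and let $\sigma(z)=1/(1+e^{-z})$. The coefficient of $\tau^l$ in $f$ is $[\tau^l]f$.

We fix $B>0$ and write $a=\pi/B$ and $n=k-1$. **All implicit constants depend only on $B$.** The symbol $\mathrm{poly}(k)$ stands for $(2k)^{C}$ with such a constant $C$.

### 2.2 Expected Risk and Excess Risk

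Examples $(x,y)\in\mathbb R^d\times\{0,1\}$ are drawn independently from a distribution $\mathcal D$. The logistic loss is $\ell(z,y)=\log(1+e^z)-yz$. A predictor $f:\mathbb R^d\to\mathbb R$ has risk $L(f)=\mathbb E\,\ell(f(x),y)$, and we write $L(w)$ when $f=\langle w,\cdot\rangle$. The excess risk is

$$\mathcal E(f)=L(f)-L(w^*),\qquad w^*\in\arg\min_{\|w\|\le B}L(w).$$

We abbreviate $z=\langle w,x\rangle$ and $z^*=\langle w^*,x\rangle$.

### 2.3 Attribute Budget and Precision Limit

A learner with budget $k$ receives $m$ examples. It sees every label and reads at most $k$ attributes of each example. Its choices may be randomized and fully adaptive. It outputs any measurable predictor $\hat f$, which sees all attributes at test time. The precision limit of a class of distributions is

$$\inf_m\ \inf_{\text{learner}}\ \sup_{\mathcal D}\ \mathbb E\,\mathcal E(\hat f).$$

### 2.4 Related Work: Limited Observation and Gaps in Existing Guarantees

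#### 2.4.1 Limited Attribute Observation

The model is due to Ben-David and Dichterman (1998). Cesa-Bianchi et al. (2011a), Hazan and Koren (2012), and Kukliansky and Shamir (2015) treat the squared loss using importance-weighted gradients. Our outer loop follows theirs. For the logistic loss, earlier results leave two gaps.

- **Estimators for analytic losses exceed a fixed budget.** Cesa-Bianchi et al. (2011b) and Hazan and Koren (2012) sample a term of a Taylor series. They control only the expected number of observations.
- **The bound for a fixed budget has no matching lower bound.** Bullins et al. (2016) obtain precision $O(k^{-1/2})$ for smooth losses. Their lower bounds cover the squared, absolute and hinge losses. Like ours, they use pairs of indistinguishable distributions.

#### 2.4.2 Approximation and Indistinguishability

As $d\to\infty$, our two exponents reduce to classical ones: Bernstein's rate for polynomial approximation of $\sigma$, and the rate for rational approximation of $e^z$ (Braess, 1984).

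Our upper bounds use two-point Schwarz–Pick interpolation and Hermite's contour integral for Padé approximants. Moitra and Saks (2013) used Möbius maps to analyze recovery from erasures. Our well-specified residual is an odds-based estimating equation of the kind used in semiparametric logistic models (Tan, 2019).

Our lower bounds use symmetrization (Minsky and Papert, 1969) and the link between approximation and bounded indistinguishability (Bogdanov et al., 2016). They involve discrete Chebyshev polynomials, whose asymptotics are due to Rakhmanov (1996). We derive the estimates we need from the three-term recurrence.

## 3 Proposed Algorithm: LogitMS

### 3.1 LogitMS Algorithm

> **Algorithm 1: LogitMS**
>
> **Input:** budget $k$, step size $\eta$, and a mode (agnostic or well-specified). Set $w_1=0$.
>
> For $t=1,\dots,m$:
> 1. Using $w_t$ and $y_t$, select at most $k-1$ attributes of $x_t$ and compute a residual $\hat r_t$ (Section 3.4 or 3.5).
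> 2. Draw $I$ uniformly from $[d]$ and read $x_{t,I}$.
> 3. Let $w_{t+1}$ be the projection of $w_t-\eta\, d\,\hat r_t\,x_{t,I}\,\mathbf e_I$ onto $\{\|w\|\le B\}$.
>
> **Return** $\bar w=\frac1m\sum_{t=1}^m w_t$.

The rest of this section describes Step 1 for a fixed $w$. Attributes with $w_j=0$ are omitted from all sums and products.

### 3.2 Attribute Selection: Sampling Without Replacement

Let $f_j(\tau)$ be a power series that depends on $x$ only through $x_j$. Suppose that $c_j=f_j(0)\in[0,1]$ does not depend on $x$. For $\omega_0,\dots,\omega_n\in[0,1]$, define $\mathcal Tf=\sum_{l\le n}\omega_l[\tau^l]f$. Every $f_j-c_j$ vanishes at zero, so

$$\mathcal T\prod_jf_j=\sum_{|S|\le n}g_S,\qquad g_S=\Big(\prod_{j\notin S}c_j\Big)\,\mathcal T\prod_{j\in S}(f_j-c_j).$$

The term $g_S$ depends only on the attributes in $S$. Given weights $b_j>0$, draw one set of size at most $n$ with probability $\mu(S)\propto\prod_{j\in S}b_j$. The **subset estimate** of $\mathcal T\prod_j f_j$ is $g_S/\mu(S)$. This is a conditional Poisson design, which can be sampled by dynamic programming in $O(dk)$ operations (Chen et al., 1994).

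### 3.3 Möbius Interpolation

Fix $R>1$, $c\ge0$ and a complex number $u\ne0$. Let $W=W(c,u)$ be the unique solution with $W\ge\max\{c,|u|\}$ of

$$W^2+c^2|u|^2W^{-2}=c^2+|u|^2+(R^2-1)|u-c|^2. \tag{1}$$

Define

$$\varphi_{c,u}(\tau)=c+(u-c)\frac{(1-\zeta)\tau}{1-\zeta\tau},\qquad \zeta=\frac{c(c-u)}{W^2-cu}, \tag{2}$$

with $\zeta=0$ if $u=c$. This map sends $0$ to $c$ and $1$ to $u$. Its modulus is at most $W$ on $|\tau|\le R$ (Lemma 3).

### 3.4 Computing the Residual: Agnostic Mode

Define

$$\Gamma(k)=\int_0^k\operatorname{arsinh}\frac{a}{\sqrt{1-t^2/d^2}}\,dt .$$

Take $R=e^\rho$, where $\sinh\rho=a/\sqrt{1-n^2/d^2}$. For $s\in[0,\pi/2]$, put

$$q(s)=\operatorname{arsinh}(\sinh\rho\,\sin s),\qquad c(s)=\frac{(R^2-1)\cos s}{R^2-e^{-2q(s)}}\in[0,1].$$

The function $q$ is increasing and strictly concave. The ratio $q'(s)/s$ is a decreasing bijection from $(0,\pi/2]$ onto $[0,\infty)$. The residual is computed in four steps.

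1. Draw a frequency $\xi\in[e^{-\Gamma(n)},\,2+\Gamma(n)]$ with density $1/(Z\sinh\pi\xi)$, where $Z$ is the normalizing constant.
2. For $\lambda\ge0$, define $s_j$ by $\xi^2w_j^2\,q'(s_j)/(2s_j)=\lambda$. Use the smallest $\lambda\ge 0$ for which $\sum_j s_j^2/(\xi w_j)^2\le1$.
3. Set $f_j=\varphi_{c(s_j),\,\exp(i\xi w_jx_j)}$, $\omega_l=1$ and $b_j=s_j+\xi w_j^2/B$. Let $\hat g$ be the subset estimate.
4. Return $\hat r=\frac12+Z\operatorname{Im}\hat g-y$.

### 3.5 Computing the Residual: Well-Specified Mode

This mode uses two functions $P(x)$ and $Q(x)$ with $P\approx e^zQ$. The residual estimates $P$ when $y=0$ and $-Q$ when $y=1$.

If $k\ge d/2+1$, partition $[d]$ into sets $S_0,S_1$ of size at most $n$. Take

$$P=\exp\Big(\sum_{j\in S_0}w_jx_j\Big),\qquad Q=\exp\Big(-\sum_{j\in S_1}w_jx_j\Big).$$

Either one can be evaluated exactly within the budget.

If $k\le d/2$, take

$$R=\frac{4n}{B\sqrt{1-4n^2/d^2}},\quad u_j=e^{w_jx_j},\quad \varphi_j=\varphi_{1,u_j},\quad \omega_l=\binom{2n-l}{n}\Big/\binom{2n}{n},$$

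$$P=\mathcal T\prod_j\varphi_j(\tau),\qquad Q=\mathcal T\prod_j\frac{\varphi_j(1-\tau)}{u_j}.$$

Use subset estimates with $b_j=w_j^2$. In this case, if $k$ is below the constant $k_0$ of Lemma 2, the algorithm simply returns $w=0$.

## 4 Risk Analysis

**Assumption 1 (Bounded attributes).** $\|x\|\le1$ almost surely.

**Assumption 2 (Correct model).** $\Pr(y=1\mid x)=\sigma(\langle w^*,x\rangle)$ for some $\|w^*\|\le B$.

**Discussion of Assumptions.** Assumption 1 is the Euclidean normalization used by Hazan and Koren (2012). Assumption 2 places no further restriction on the law of $x$, which is unknown to the learner. Let $\varepsilon_{\rm ag}(k,d)$ be the precision limit under Assumption 1, and let $\varepsilon_{\rm ws}(k,d)$ be the limit under both assumptions.

### 4.1 Precision Limits

**Theorem 1 (Arbitrary distributions).** *Let $1\le k<d$. Under Assumption 1, LogitMS in agnostic mode, with the step size of Lemma 5, satisfies*

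$$\mathbb E\,\mathcal E(\bar w)\le \mathrm{poly}(k)\,e^{-2\Gamma(k)}+e^{O(k)}\sqrt{d/m}.$$

*For every learner and every $m$, some distribution satisfying Assumption 1 forces expected excess risk at least $e^{-2\Gamma(k)}/\mathrm{poly}(k)$. Hence*

$$\log\varepsilon_{\rm ag}(k,d)=-2\Gamma(k)+O(\log 2k).$$

For $k\le d/2$, define

$$\Lambda(k)=\int_0^{2k}\log\frac{4t}{B\sqrt{1-t^2/d^2}}\,dt .$$

**Theorem 2 (Well-specified distributions).** *Let Assumptions 1 and 2 hold, and run LogitMS in well-specified mode with the step size of Lemma 5.*

*(i) If $k\ge d/2+1$, then $\mathbb E\,\mathcal E(\bar w)=O(\sqrt{d/m})$. Hence $\varepsilon_{\rm ws}(k,d)=0$.*

*(ii) If $1\le k\le d/2$, then*

$$\mathbb E\,\mathcal E(\bar w)\le\mathrm{poly}(k)\,e^{-2\Lambda(k)}+O(\sqrt{d/m}).$$

*For every learner and every $m$, some distribution satisfying both assumptions forces expected excess risk at least $e^{-2\Lambda(k)}/\mathrm{poly}(k)$. Hence*

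$$\log\varepsilon_{\rm ws}(k,d)=-2\Lambda(k)+O(\log 2k).$$

**Discussion of Theorems 1 and 2.** For $k\le d/4$, Lemma 6 gives

$$\Gamma(k)=k\operatorname{arsinh}\frac\pi B+O\Big(\frac{k^3}{d^2}\Big),\qquad \Lambda(k)=2k\log\frac{8k}{eB}+O\Big(\frac{k^3}{d^2}\Big). \tag{3}$$

Let $\varepsilon\to0$ with $d\ge\log^{3/2}(1/\varepsilon)$. The budgets that are necessary and sufficient for excess risk $\varepsilon$ are then

$$k_{\rm ag}=\frac{\log(1/\varepsilon)}{2\operatorname{arsinh}(\pi/B)}+O\Big(\log\log\frac1\varepsilon\Big),\qquad k_{\rm ws}=(1+o(1))\frac{\log(1/\varepsilon)}{4\log\log(1/\varepsilon)}.$$

At such budgets, LogitMS needs $d\,\varepsilon^{-O(1)}$ and $O(d/\varepsilon^2)$ examples, respectively.

We do not optimize the dependence of the constants on $B$, and we do not claim that the terms involving $m$ are optimal. For odd $d$, Theorem 2 leaves the single budget $k=(d+1)/2$ undecided.

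### 4.2 Proof Sketch of Theorems 1 and 2

The upper bounds rest on two lemmas. Both hold for all $\|w\|\le B$ and $\|x\|\le1$.

**Lemma 1.** *In agnostic mode,*

$$\big|\mathbb E[\hat r\mid x,y]-(\sigma(z)-y)\big|\le O(k)\,e^{-\Gamma(n)},\qquad \mathbb E[\hat r^2\mid x,y]\le e^{O(k)}.$$

**Lemma 2.** *There is $k_0=k_0(B)$ such that, in well-specified mode with $k_0\le k\le d/2$,*

$$|P-e^zQ|=O(e^{-\Lambda(n)}),\qquad P\ge e^{-B}/2,\qquad \mathbb E[\hat r^2\mid x,y]=O(1).$$

Each follows from Cauchy's estimates for a product of Möbius maps. The loss is strongly convex in the prediction on $[-B,B]$, so the bias enters the excess risk through its square.

For the lower bounds, we perturb a distribution on a Boolean cube using a discrete Chebyshev polynomial. The perturbation changes the best weight vector while preserving the joint law of the label and any $k$ attributes. Full proofs are in Appendices A–C.

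### 4.3 Comparisons with Existing Guarantees

**Table 1: Precision limits for the logistic loss under a fixed budget**

| Result | Range | Upper bound | Lower bound |
|---|---|---|---|
| Bullins et al. (2016) | $k<d$ | $O(k^{-1/2})$ | none |
| Theorem 1 | $k<d$ | $\mathrm{poly}(k)e^{-2\Gamma(k)}$ | $e^{-2\Gamma(k)}/\mathrm{poly}(k)$ |
| Theorem 2 (correct model) | $k\le d/2$ | $\mathrm{poly}(k)e^{-2\Lambda(k)}$ | $e^{-2\Lambda(k)}/\mathrm{poly}(k)$ |
| Theorem 2 (correct model) | $k\ge d/2+1$ | $0$ | $0$ |

A natural alternative is to replace $\sigma(z)$ by a polynomial in $z$. By Bernstein's theorem, the best uniform error at degree $k$ is $\exp(-k\operatorname{arsinh}a+o(k))$. When $k$ is proportional to $d$, our exponent $\Gamma(k)$ is larger by a term of order $k$. For example,

$$\frac{\Gamma(d-1)}{d}\longrightarrow \tfrac12\log(1+a^2)+a\arctan(1/a)\qquad(d\to\infty).$$

The ratio of this limit to $\operatorname{arsinh}a$ tends to $\pi/2$ as $B$ grows.

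# Appendix

## A Auxiliary Lemmas

**Lemma 3 (Two-point interpolation).** *In (2), $|\zeta|<1/R$, and $|\varphi_{c,u}(\tau)|\le W$ for $|\tau|\le R$.*

*Proof.* The case $u=c$ is immediate. Otherwise $W>c$, and (1) is equivalent to $|W^2-cu|=RW|u-c|$. Thus $\nu=W(u-c)/(W^2-cu)$ has modulus $1/R$. Substitution gives $\zeta=-c\nu/W$ and

$$\varphi_{c,u}(\tau)=W\,\frac{c/W+\nu\tau}{1+(c/W)\nu\tau}.$$

The fraction is an automorphism of the unit disc, evaluated at $\nu\tau$. ∎

**Lemma 4 (Subset estimate).** *Let $\kappa_j$ be the sum of the moduli of the Taylor coefficients of $f_j-c_j$. The subset estimate is unbiased, and its second absolute moment is at most $\exp\sum_j(b_j+\kappa_j^2/b_j)$.*

*Proof.* Unbiasedness is immediate. The normalizer of $\mu$ is at most $\prod_j(1+b_j)$, and $|g_S|\le\prod_{j\in S}\kappa_j$. Hence

$$\sum_S|g_S|^2/\mu(S)\le\prod_j(1+b_j)(1+\kappa_j^2/b_j).\qquad∎$$

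**Lemma 5 (Biased gradient descent).** *Let $\chi>0$. Suppose that every $\|w\|\le B$ satisfies $\mathbb E[\hat r^2\mid x,y]\le G^2$ and*

$$\mathbb E[\hat r\,(z-z^*)]\ge\chi\,\mathcal E(w)-\Delta .$$

*With $\eta=B/(G\sqrt{dm})$, Algorithm 1 satisfies $\mathbb E\,\mathcal E(\bar w)\le(\Delta+BG\sqrt{d/m})/\chi$.*

*Proof.* We follow Zinkevich (2003). Put $v_t=d\,\hat r_tx_{t,I}\mathbf e_I$. Its mean over $I$ is $\hat r_tx_t$, and $\mathbb E\|v_t\|^2\le dG^2$. Projection is nonexpansive, so

$$2\eta\langle v_t,w_t-w^*\rangle\le\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2+\eta^2\|v_t\|^2 .$$

Sum over $t$, take expectations, and use the convexity of $L$. ∎

**Lemma 6 (The exponents).**

*(a) For $\lambda\ge1$ and $v\ge0$, $\operatorname{arsinh}(\lambda v)\le\operatorname{arsinh}v+\log\lambda$.*

*(b) For $k<d$, $\Gamma(k)=O(k)$ and $\Gamma(k)-\Gamma(k-1)\le O(\log2k)$.*

*(c) For $k\le d/2$, $\Lambda(k)-\Lambda(k-1)\le O(\log 2k)$ and $e^{\Lambda(k)}\ge(8k/(eB))^{2k}$.*

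*(d) For $k\le d/4$, (3) holds.*

*Proof.* Part (a) follows from $\operatorname{arsinh}v=\log(v+\sqrt{1+v^2})$.

For (b), $\Gamma(k)\le ad\arcsin(k/d)\le\pi ak/2$, and $1-t^2/d^2\ge1/(k+1)$ for $t\le k$.

For (c), use $1-t/(2k)\le1-t^2/d^2\le1$ on $[0,2k]$ and integrate.

For (d), part (a) shows that each integrand exceeds its value at $d=\infty$ by at most $-\frac12\log(1-t^2/d^2)=O(t^2/d^2)$. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 1

**Step 1: one attribute.** We claim that for $s\in(0,\pi/2]$ and every real $\theta$,

$$\log W(c(s),e^{i\theta})\le q(s)+\frac{q'(s)}{2s}(\theta^2-s^2). \tag{4}$$

For $s=\pi/2$ we have $c(s)=0$, $W=R$ and $q'(s)=0$, so equality holds. Now let $s<\pi/2$.

For $c\in[0,1]$ and $u=e^{i\theta}$, equation (1) reads

$$W^2+c^2W^{-2}=K(c,\theta):=R^2(1+c^2)-2c(R^2-1)\cos\theta .$$

For $\theta\in[0,\pi/2]$, the definition of $q=q(\theta)$ gives $(R^2-e^{-2q})(R^2-e^{2q})=(R^2-1)^2\cos^2\theta$. Therefore

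$$K(c,\theta)-e^{2q}-c^2e^{-2q}=(R^2-e^{-2q})\,(c-c(\theta))^2\ge0 .$$

Set $h(\theta)=\log W(c(s),e^{i\theta})$. The last display shows that $h\ge q$ on $[0,\pi/2]$, with equality at $s$. Hence $h(s)=q(s)$ and $h'(s)=q'(s)$.

Explicitly, $h=\frac12\log\big((K+\sqrt{K^2-4c^2})/2\big)$ with $c=c(s)$. This is increasing and concave in $K$. In turn, $K$ is increasing and concave in $\theta^2\in[0,\pi^2]$, because $\sin\theta/\theta$ is nonnegative and decreasing on $[0,\pi]$.

Thus $h$ is concave in $\theta^2$ on this range, and (4) is its tangent bound at $s^2$. For $|\theta|>\pi$, use $h(\theta)\le h(\pi)$ and $q'(s)\ge0$.

**Step 2: all attributes.** Fix $\xi$ and let $F=\prod_jf_j$, so that $F(1)=e^{i\xi z}$. The choice of $\lambda$ and Cauchy–Schwarz give

$$\lambda\Big(1-\sum_j\frac{s_j^2}{\xi^2w_j^2}\Big)=0,\qquad \sum_js_j\le\xi B .$$

Let $q^*=\max_{0\le s\le\pi/2}(q(s)-as)\ge0$. By Lemma 3 and (4), for $|\tau|\le R$,

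$$\log|F(\tau)|\le\sum_jq(s_j)+\lambda\sum_j\Big(x_j^2-\frac{s_j^2}{\xi^2w_j^2}\Big)\le\sum_jq(s_j)\le dq^*+\pi\xi . \tag{5}$$

**Step 3: the exponent.** Regard $q^*$ as a function of $\rho$ on the range $\sinh\rho\ge a$. Its unique maximizer $s$ satisfies $\sinh\rho\cos s=a\cosh q(s)$. By the envelope theorem, $(q^*)'(\rho)=\cosh\rho\sin s/\cosh q(s)$. Hence

$$1-(q^*)'(\rho)^2=\frac{\cos^2s}{\cosh^2q(s)}=\frac{a^2}{\sinh^2\rho}.$$

Define $\rho(\alpha)=\operatorname{arsinh}(a/\sqrt{1-\alpha^2})$. Then $(q^*)'(\rho(\alpha))=\alpha$ and $q^*(\rho(0))=0$. So $\alpha\rho(\alpha)-q^*(\rho(\alpha))$ vanishes at $0$ and has derivative $\rho(\alpha)$. Taking $\alpha=n/d$ gives

$$n\rho-dq^*=\Gamma(n).$$

Since $R\ge1+a$, Cauchy's estimates and (5) yield

$$|\mathcal TF-e^{i\xi z}|\le e^{dq^*+\pi\xi}\sum_{l>n}R^{-l}\le a^{-1}e^{\pi\xi-\Gamma(n)}. \tag{6}$$

**Step 4: the bias.** We use the classical sine transform

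$$\sigma(z)=\frac12+\int_0^\infty\frac{\sin\xi z}{\sinh\pi\xi}\,d\xi .$$

The ranges $\xi<e^{-\Gamma(n)}$ and $\xi>2+\Gamma(n)$ each contribute $O(e^{-\Gamma(n)})$. On the remaining range, apply (6) and $e^{\pi\xi}/\sinh\pi\xi\le2+1/(\pi\xi)$. The total bias is $O(1+\Gamma(n))e^{-\Gamma(n)}=O(k)e^{-\Gamma(n)}$. The same integral bound gives $Z=O(k)$.

**Step 5: the second moment.** Since $q(s)\le s\sinh\rho$,

$$1-c(s)\le(1-\cos s)+\frac{2q(s)}{R^2-1}\le2s .$$

By (2) and Lemma 3,

$$\kappa_j\le\frac{R+1}{R-1}\,\big|e^{i\xi w_jx_j}-c(s_j)\big|\le\Big(1+\frac2a\Big)(\xi|w_jx_j|+2s_j).$$

With $b_j=s_j+\xi w_j^2/B$, we obtain $\sum_jb_j\le2\xi B$ and $\sum_j\kappa_j^2/b_j\le10(1+2/a)^2\xi B$. Since $\xi=O(k)$, Lemma 4 completes the proof. ∎

### B.2 Proof of Lemma 2

Put $\theta_j=w_jx_j$, so that $\sum_j|\theta_j|\le B$, and let $F=\prod_j\varphi_j$. Take $k_0$ large enough that $R\ge4n/B\ge8$.

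**Approximation.** For $c=1$ and $u=e^\theta$, solving (1) gives

$$\log W=\theta/2+\operatorname{arsinh}\big(R\sinh(|\theta|/2)\big)\le|\theta|+\operatorname{arsinh}(R|\theta|/2).$$

The inequality uses $\sinh v\le ve^v$ and Lemma 6(a). By Lemma 3 and concavity, for $|\tau|\le R$,

$$\log|F(\tau)|\le B+d\operatorname{arsinh}\frac{RB}{2d}=B+d\operatorname{artanh}\frac{2n}{d}.$$

Since $[\tau^{n-l}](1-\tau)^{-n-1}=\binom{2n-l}{n}$, the residues at $0$ and $1$ give

$$\frac1{2\pi i}\oint_{|\tau|=R}\frac{F(\tau)\,d\tau}{\tau^{n+1}(1-\tau)^{n+1}}=\binom{2n}{n}(P-e^zQ).$$

Using $\binom{2n}n\ge4^n/(2n+1)$, we get

$$|P-e^zQ|\le\frac{2n+1}{R}\Big(1-\frac1R\Big)^{-n-1}(2R)^{-2n}\,e^{B+d\operatorname{artanh}(2n/d)} .$$

The first two factors are $O(1)$. Moreover,

$$2n\log(2R)-d\operatorname{artanh}(2n/d)=\Lambda(n).$$

Indeed, as functions of a real variable $n$, both sides tend to $0$ at $0$ and have derivative $2\log(2R)$. This proves the first claim.

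**Positivity.** By (2), $|\varphi_j(\tau)-1|\le9|u_j-1|=O(|\theta_j|)$ for $|\tau|\le4$. So $F=O(1)$ on that disc, and $|[\tau^l]F|=O(4^{-l})$.

Set $\omega_l=0$ for $l>n$. For fixed $l$, $\omega_l=\prod_{r=0}^{l-1}\frac{n-r}{2n-r}\to2^{-l}$ as $n\to\infty$. By dominated convergence,

$$|P-F(1/2)|\le O(1)\sum_l4^{-l}|\omega_l-2^{-l}|\longrightarrow0,$$

uniformly in $d$, $w$ and $x$. Here $\zeta$ is real, so (2) shows that $\varphi_j(1/2)$ is a convex combination of $1$ and $u_j$. Hence $F(1/2)\ge e^{-B}$. Enlarging $k_0$ gives $P\ge e^{-B}/2$.

**Second moment.** On $|\tau|\le3$, both $\varphi_j(\tau)-1$ and $\varphi_j(1-\tau)/u_j-1$ are $O(|\theta_j|)$. Cauchy's estimates give $\kappa_j=O(|w_jx_j|)$ for both $P$ and $Q$. Apply Lemma 4 with $b_j=w_j^2$. ∎

### B.3 Proof of the Upper Bounds in Theorems 1 and 2

**Theorem 1.** Let $\delta$ be the bias bound of Lemma 1. Since $\ell''\ge\sigma'(B)$ on $[-B,B]$,

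$$\mathbb E[\hat r\mid x,y]\,(z-z^*)\ge\ell(z,y)-\ell(z^*,y)+\tfrac12\sigma'(B)(z-z^*)^2-\delta|z-z^*| .$$

The last two terms sum to at least $-\delta^2/(2\sigma'(B))$. Apply Lemma 5 with $\chi=1$, $\Delta=O(\delta^2)$ and $G=e^{O(k)}$. Lemma 6(b) replaces $\Gamma(n)$ by $\Gamma(k)$.

**Theorem 2.** Suppose that $|P-e^zQ|\le\delta$ and $P\ge e^{-B}/2$. Under Assumption 2,

$$\mathbb E[\hat r\mid x]=\sigma(-z^*)P-\sigma(z^*)Q=\sigma(-z^*)P\,(1-e^{z^*-z})+O(\delta).$$

For $|v|\le2B$ we have $v(1-e^{-v})\ge e^{-2B}v^2$. Hence, for a constant $c_0>0$,

$$\mathbb E[\hat r\mid x]\,(z-z^*)\ge c_0(z-z^*)^2-O(\delta^2).$$

Also $\mathcal E(w)\le\frac18\mathbb E(z-z^*)^2$, because $\nabla L(w^*)=0$ and $\ell''\le1/4$. So Lemma 5 applies with $\chi=8c_0$, $\Delta=O(\delta^2)$ and $G=O(1)$.

In part (i), $\delta=0$. In part (ii), use Lemmas 2 and 6(c). If $k<k_0$, then $\Lambda(k)=O(1)$ and $\mathcal E(0)\le\log2$, so the bound holds there too. ∎

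## C Proofs of the Lower Bounds

### C.1 Common Tools

**Indistinguishability.** Suppose two finitely supported distributions give $(x_S,y)$ the same law for every $|S|\le k$. Then every learner's output has the same law under both.

To see this, fix the learner's internal randomness. The probability of a transcript is a product over examples. Each factor is the probability of a specified label and at most $k$ specified attribute values.

**Reducing the dimension.** If $d>4k^2$, set all but $4k^2$ attributes to zero. By (3), replacing $d$ with $4k^2$ changes $\Gamma(k)$ and $\Lambda(k)$ by $O(1)$. We therefore assume $d\le4k^2$.

**Symmetrization.** Let $\epsilon\in\{\pm1\}^M$ be uniform given its mean $t$. An event determined by $l$ signs has conditional probability equal to a polynomial in $t$ of degree at most $l$. This follows from the falling-factorial formula for sampling without replacement.

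**Discrete Chebyshev polynomials.** Let $t$ be uniform on $\{-1,-1+2/M,\dots,1\}$. Let $p_0,\dots,p_M$ be its orthonormal polynomials, with positive leading coefficients. Each $p_l$ has the parity of $l$. With $p_{-1}=0$, they satisfy (Gautschi, 2004, Section 1.5, after rescaling)

$$tp_l=\beta_{l+1}p_{l+1}+\beta_lp_{l-1}\quad(0\le l<M),\qquad \beta_l^2=\frac{l^2}{4l^2-1}\cdot\frac{(M+1)^2-l^2}{M^2}.$$

Consequently $\mathbb E[t^lp_l]=\beta_1\cdots\beta_l$. The $\beta_l$ are decreasing and at most $1$. If $M+1\ge d$, then

$$2\beta_l\ge(M+1)^{-1/2}\quad(1\le l\le M),\qquad 2\beta_l\ge\sqrt{1-l^2/d^2}\quad(1\le l<d). \tag{7}$$

**Lemma 7.** *For $v>0$ and $1\le N\le M$,*

$$0<i^{-N}p_N(iv)\le\Big(1+\frac1v\Big)\exp\sum_{l=1}^N\operatorname{arsinh}\frac{v}{2\beta_l}.$$

*Proof.* The numbers $m_l=\beta_1\cdots\beta_l\,i^{-l}p_l(iv)$ satisfy $m_0=1$, $m_1=v$ and $m_{l+1}=vm_l+\beta_l^2m_{l-1}$. So they are positive. Let

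$$\lambda_l=\tfrac12\Big(v+\sqrt{v^2+4\beta_l^2}\Big)=\beta_l\exp\operatorname{arsinh}\frac v{2\beta_l},\qquad\lambda_0=\lambda_1 .$$

These numbers are nonincreasing and satisfy $\lambda_l(\lambda_l-v)=\beta_l^2$. Hence $v\lambda_{l-1}+\beta_l^2\le\lambda_{l-1}\lambda_l$. Induction gives $m_N\le\lambda_0\cdots\lambda_{N-1}$. Finally, $\lambda_0/\lambda_N\le(v+1)/v$. ∎

### C.2 Proof of the Lower Bound in Theorem 1

**The distributions.** Let $M$ be the even element of $\{d,d+1\}$. Draw $t$ uniformly from the grid, and draw $\epsilon\in\{\pm1\}^M$ uniformly with mean $t$. If $M=d+1$, condition on $\epsilon_M=1$. By sign symmetry, this leaves the law of $|t|$ unchanged. Set

$$x_j=\frac{d\,\epsilon_j+M-d}{M\sqrt d}\quad(j\in[d]),\qquad \mathbf u=\frac{(1,\dots,1)}{\sqrt d}.$$

Then $\|x\|\le1$ and $\langle\mathbf u,x\rangle=t$.

Let $N$ be the smallest even integer greater than $k+M-d$. It satisfies $2\le N\le\min\{M,k+3\}$. Put $h=p_N/\sqrt{M+1}$, so that $|h|\le1$ on the grid.

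An event $A$ determined by $k$ attributes involves fewer than $N$ signs, even counting the conditioned one. Symmetrization therefore gives

$$\mathbb E[h(t)\mathbf 1_A]=0. \tag{8}$$

Let $\theta=B(1-\frac1{2k})$. Let $\mathcal D_0$ have this law of $x$, with $\Pr(y=1\mid x)=\sigma(\theta t)$. Define

$$\mathcal D_\pm(x,y)=\mathcal D_0(x,y)\pm\sigma(-B)\,h(t)\,\mathbf 1\{y=0\}\,\mathcal D_0(x).$$

These are nonnegative. By (8), they are indistinguishable probability distributions.

**From slope to excess risk.** Let $L_\pm(v)$ be the risk of $v\mathbf u$ under $\mathcal D_\pm$. Then $L_\pm''\le1/4$ and $L_\pm'(\theta)=\pm g$, where

$$g=\sigma(-B)\,\mathbb E[h(t)\,t\,\sigma(\theta t)]\in[-1,1].$$

Put $\gamma=g\min\{1,B/(2k)\}$. Then $|\theta\mp\gamma|\le B$ and

$$L_\pm(\theta\mp\gamma)\le L_\pm(\theta)-g\gamma/2.$$

The average of $\mathcal D_+$ and $\mathcal D_-$ is $\mathcal D_0$. Under $\mathcal D_0$, the predictor $\theta\mathbf u$ is optimal among all measurable predictors. So every predictor has average excess risk at least $g\gamma/2$ over the two distributions. It remains to show that $|g|\ge e^{-\Gamma(k)}/\mathrm{poly}(k)$.

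**The slope.** With $a_r=(2r+1)\pi/\theta$, the partial fraction expansion of $\tanh$ gives

$$t\,\sigma(\theta t)=\frac t2+\frac2\theta\sum_{r\ge0}\frac{t^2}{t^2+a_r^2}.$$

The term $t/2$ contributes nothing to $g$, by (8). The other terms and $h$ are even, so we may compute with $t$ uniform on the grid.

Since $(p_N(t)-p_N(iv))/(t^2+v^2)$ is a polynomial of degree $N-2$, orthogonality gives

$$\mathbb E\frac{t^2p_N(t)}{t^2+v^2}=-v^2\,\mathbb E\frac{p_N(t)}{t^2+v^2}=-\frac{v^2}{p_N(iv)}\,\mathbb E\frac{p_N(t)^2}{t^2+v^2}.$$

By Lemma 7, this has the same sign for every $v>0$. Its modulus is at least $v^2/((1+v^2)|p_N(iv)|)$. Keeping only the term $r=0$ gives

$$|g|\ge\frac1{\mathrm{poly}(k)\,|p_N(ia_0)|}.$$

We bound $|p_N(ia_0)|$ by Lemma 7. By Lemma 6(a), replacing $a_0$ with $a$ in the sum costs at most $N\log(a_0/a)=O(1)$.

By (7), each term with $l<k$ is at most the integral of the integrand of $\Gamma$ over $[l,l+1]$. At most four terms remain, and each is $O(\log2k)$. Thus $|p_N(ia_0)|\le\mathrm{poly}(k)e^{\Gamma(k)}$, as required. ∎

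### C.3 Proof of the Lower Bound in Theorem 2

Let $H=\lfloor d/2\rfloor\ge k$ and $M=2H$. Use $x=\epsilon/\sqrt M$ with $\epsilon\in\{\pm1\}^M$, padded with a zero if $d$ is odd. Put $j=\frac12\sum_r\epsilon_r\in\{-H,\dots,H\}$ and $b=B/M$.

For $0<\gamma\le b$ and an even sequence $(\delta_j)$ with $|\delta_j|\le1/2$, define

$$\mathcal D_0(j,y)\propto e^{(2y-1)(b-\gamma)j},\qquad \mathcal D_1(j,y)\propto(1+\delta_j)\,e^{(2y-1)bj}.$$

Given $(j,y)$, the signs are uniform. Both distributions are well specified, with weight vectors of norms $M(b-\gamma)$ and $B$.

Let $\psi(v)=\sum_{|j|\le H}e^{jv}$. We will arrange that

$$\sum_j(1+\delta_j)e^{jv}-\psi(v-\gamma)\quad\text{vanishes to order at least }k+1\text{ at }v=b. \tag{9}$$

This equates the unnormalized moments of $j$ up to order $k$ on $\{y=1\}$. Evenness gives the same on $\{y=0\}$. The normalizers therefore agree, and symmetrization makes the two distributions indistinguishable.

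**Step 1: an auxiliary polynomial.** Put $Y=\cosh v-1$. The map $\delta\mapsto\sum_j\delta_je^{jv}$ identifies even sequences on $\{-H,\dots,H\}$ with polynomials in $Y$ of degree at most $H$.

By orthogonality, the generating function of $p_{2k}(j/H)$ vanishes to order $2k$ at $v=0$. Comparing coefficients of $v^{2k}$ gives

$$\sum_jp_{2k}(j/H)e^{jv}=A\,Y^k\,\Psi(Y),\qquad A=\frac{2^k(M+1)H^{2k}\beta_1\cdots\beta_{2k}}{(2k)!}, \tag{10}$$

where $\Psi(0)=1$ and $\deg\Psi\le H-k$. We need three bounds.

*(a) $|\Psi(Y)|\ge1$ when $\operatorname{Re}Y\ge0$.* Let $U$ be a polynomial of degree less than $H-k$. The sequence generated by $Y^{k+1}U(Y)$ has vanishing moments through order $2k+1$, so it is orthogonal to $p_{2k}(j/H)$. Parseval's identity gives

$$\int_0^{2\pi}Y^{2k+1}\Psi(Y)U(Y)\,d\vartheta=0,\qquad Y=\cos\vartheta-1 .$$

Thus $\Psi$ is an orthogonal polynomial for the positive measure induced by $|Y|^{2k+1}d\vartheta$ on $[-2,0]$. Its roots are real and negative. Since $\Psi(0)=1$, (a) follows.

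*(b) $|\Psi|\le1$ on $[-2,0]$.* With $u=e^v$ we have $Y=(u-1)^2/(2u)$. By the lemma underlying Descartes' rule, multiplying by $u-1$ adds at least one sign change to a coefficient sequence. The sequence $p_{2k}(j/H)$ has at most $2k$ sign changes. By (10), the coefficients of $\Psi$ as a Laurent polynomial in $u$ therefore have none. They sum to $1$, which proves (b).

*(c) $|Y^k\Psi(Y)|\le(M+1)/A$ on $[-2,0]$.* This follows from (10) and $\mathbb E|p_{2k}|\le1$.

**Step 2: matching the moments.** Let $Y_1=\cosh b-1\ge b^2/2$. On the disc $|Y-Y_1|<Y_1$, the principal branch $v(Y)=2\operatorname{arsinh}\sqrt{Y/2}$ is analytic. Since $\operatorname{Re}Y>0$ there, integrating the derivative of $\operatorname{arsinh}$ along a ray gives

$$|v(Y)|\le\sqrt{2|Y|}\le2\sqrt{Y_1}=O(1/H).$$

By (a), the function

$$\frac{\psi(v(Y)-\gamma)-\psi(v(Y))}{\Psi(Y)}$$

is analytic on the disc, with modulus $O(\gamma H^2)$. Let $T$ be its Taylor polynomial of degree $k$ at $Y_1$.

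The real polynomial $\Psi T$ has degree at most $H$. Let $\delta$ be the corresponding even sequence. Then (9) holds by construction.

**Step 3: the size of the perturbation.** For $Y\le0$, Cauchy's estimates give

$$|T(Y)|\le\gamma\,\mathrm{poly}(k)\,(1+|Y|/Y_1)^k.$$

For $s\ge0$ we have $(1+s)^k\le(k+1)^k+e\,s^k$. Each $\delta_j$ is a Fourier coefficient of $(\Psi T)(\cos\vartheta-1)$. So (b) and (c) give

$$|\delta_j|\le\gamma\,\mathrm{poly}(k)\Big((k+1)^k+\frac{M+1}{A\,Y_1^k}\Big).$$

The first term in parentheses is $O(e^{\Lambda(k)})$ by Lemma 6(c). For the second, $Hb=B/2$ gives

$$\frac{M+1}{A\,Y_1^k}\le\prod_{l=1}^{2k}\frac{4l}{B\cdot2\beta_l}\le\mathrm{poly}(k)\,e^{\Lambda(k)}.$$

The last inequality uses (7). For $l<2k$, the logarithm of the $l$-th factor is at most the integral of the increasing integrand of $\Lambda$ over $[l,l+1]$. The final factor is at most $\mathrm{poly}(k)$, and the integral over $[0,1]$ is bounded below by a constant.

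We may therefore take $\gamma=e^{-\Lambda(k)}/\mathrm{poly}(k)$ with $\gamma\le b$ and $|\delta_j|\le1/2$ for all $j$.

**Step 4: excess risk.** The point with all signs positive has probability at least $1/\mathrm{poly}(k)$ under both distributions. At that point, the two probabilities of $y=1$ are $\sigma_0=\sigma(B-M\gamma)$ and $\sigma_1=\sigma(B)$.

For any prediction, the conditional excess risks are Bernoulli Kullback–Leibler divergences. By Pinsker's inequality, their sum is at least

$$(\sigma_1-\sigma_0)^2\ge\sigma'(B)^2M^2\gamma^2.$$

Both models are well specified, so every other point contributes nonnegative excess risk. Every predictor thus has average excess risk at least $e^{-2\Lambda(k)}/\mathrm{poly}(k)$ over $\mathcal D_0$ and $\mathcal D_1$. The learner's output has the same law under both, so one of them forces the claimed bound. ∎
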